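\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dfz}{\triangleq}

\title{Exact Conditions for Learning Graph Influence\\ from a Stream of Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a weak graph, the opinion of a receiving agent is dictated by $S$ sending sub-networks. Topology learning asks for the influence of each sub-network, given only the beliefs of that agent about $H$ hypotheses. Matta, Bordignon, Santos and Sayed showed that the decay rates of the beliefs reveal these influences only if $H\ge S$, and that this is enough when the senders' models are diverse. This work considers all estimators based on the whole stream. For independent senders with light-tailed log-likelihood ratios, continuous or discrete, we give necessary and sufficient conditions for topology learning, both over every graph and for almost all weights. The count that matters is the number $G$ of sub-networks whose log-likelihood ratios are {\em Gaussian}. No estimator succeeds if $H<G$. Under the original diversity assumption, $H\ge G+2$ suffices for almost all weights, with error at most $i^{-1/2+o(1)}$ after $i$ rounds. For likelihoods drawn at random from one-parameter exponential families, $H\ge\max\{3,G\}$ suffices over every graph. If the senders may be arbitrarily dependent, we show that $H\ge S$ cannot be improved for a broad class of continuous models.
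\end{abstract}

\section{Introduction and Related Work}

In non-Bayesian social learning, each agent repeatedly updates its belief about a finite set of hypotheses with private data, and then pools it with the beliefs of its neighbors~\cite{Jad,Nedic,Lalitha,book}. Over a strongly connected graph the agents reach agreement. Over a {\em weak} graph, some {\em sending} sub-networks broadcast without listening, and they alone determine what the {\em receiving} agents come to believe~\cite{Ying,Salami,journal}.

The reverse question was raised in~\cite{source,journal}. An observer monitors one receiving agent, has no access to the senders, and wants to know the total influence of each of the $S$ sending sub-networks. Those works use the exponential rates at which the beliefs in the $H$ hypotheses decay. The rates determine the influences exactly when a certain matrix has rank $S$, which requires $H\ge S$. Their main positive result is that $H\ge S$ is sufficient, with probability one, when the Kullback-Leibler (KL) divergences of the senders are jointly absolutely continuous. Later methods recover individual links and influences~\cite{Explain,Influencers,Causal}, but they use the beliefs of all agents.

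The decay rates retain only the mean of the information that reaches the monitored agent. It is therefore natural to ask what can be learned from the whole stream. We obtain the following answers.
\begin{itemize}
\item Theorem~\ref{th:every} characterizes the models for which the influences can be learned over {\em every} weak graph.
\item Theorem~\ref{th:generic} characterizes those for which they can be learned for {\em almost all} weights. In that case the sizes of the non-Gaussian sub-networks are recovered too, as are the influences of their individual agents, at a nearly parametric rate.
\item Theorem~\ref{th:diversity} deduces that, under diversity, $S$ can be replaced in the condition $H\ge S$ by the number of Gaussian senders, up to a small constant.
\item Theorem~\ref{th:dependent} shows that, when dependence among the senders is unrestricted, the rank condition of~\cite{source} binds {\em every} estimator for a broad class of continuous models.
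\end{itemize}
The first three results assume more than~\cite{source}: the sending agents have independent data, their log-likelihood ratios have light tails, and the observer knows the laws of these ratios and not only their means. The fourth shows that independence cannot simply be dropped.

The analysis is related to the theory of identically distributed linear forms, due to Marcinkiewicz and Linnik~\cite{Marc,KLR}, from which we take the use of cumulants and exponential sums. The special role of Gaussian sources is also familiar from independent component analysis~\cite{KLR,EK}. The closest recent work is~\cite{BSS}, on recovering the coefficients of a linear form in independent variables from its law. It points out the ambiguities caused by rescaling and convolution, and proposes minimal representations as a way to avoid the latter. In our problem the number of summands is unknown, many of them may be Gaussian, and the linear form is seen only through an unknown network filter. Our estimator combines three known ideas: the random-walk decomposition of a linear process~\cite{PS}, the fitting of empirical characteristic functions~\cite{GM}, and the choice of the smallest model that fits~\cite{Henna}.

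\section{Background and Problem Setting}

Agent $\ell\in\{1,\ldots,N\}$ observes $\xi_{\ell,i}\sim f_\ell$ at times $i\ge1$. The data lie in standard Borel spaces, and the collections $\{\xi_{\ell,i}\}_\ell$ are i.i.d.\ over time. The agent uses likelihoods $L_\ell(\xi|\theta)$, for $\theta=1,\ldots,H$ with $H\ge2$, and all divergences $D[f_\ell\|L_\ell(\theta)]$ are finite. Starting from deterministic positive beliefs, the agents run
\begin{equation}
\psi_{k,i}(\theta)\propto\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta),\qquad
\mu_{k,i}(\theta)\propto\prod_{\ell=1}^N\psi_{\ell,i}(\theta)^{a_{\ell k}} .
\label{eq:SL}
\end{equation}
The matrix $A=[a_{\ell k}]$ is nonnegative, its columns add up to one, and
\[
A=\begin{bmatrix}A_{\mathcal S}&A_{\mathcal{SR}}\\0&A_{\mathcal R}\end{bmatrix},\qquad
A_{\mathcal S}={\sf blockdiag}\{A_{\cN_1},\ldots,A_{\cN_S}\},\qquad S\ge2 .
\]
The sending sub-network $\cN_s$ has $N_s$ agents, and its block is primitive with Perron vector $p^{(s)}$. We write $s(\ell)$ for the sub-network of a sending agent $\ell$. Every receiving agent can be reached from some sender.

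We monitor one receiving agent $k$, which can be reached from all sending sub-networks. The powers of $A$ converge~\cite{Ying}, and hence do so geometrically:
\begin{equation}
\big|[A^t]_{\ell k}-\omega_\ell\big|\le K\rho^t,\qquad 0<\rho<1 .
\label{eq:geom}
\end{equation}
Here $\omega_\ell=0$ for receiving agents and $\omega_\ell=x_s\,p^{(s)}_\ell$ for $\ell\in\cN_s$. The vector $\omega$ of sending weights lies in the open probability simplex. The goal of topology learning (TL) is to estimate
\[
x=[x_1,\ldots,x_S]\T,\qquad x_s=\sum_{\ell\in\cN_s}\omega_\ell .
\]

Introduce the vectors in $\R^{H-1}$ with entries
\[
\lambda_i(\theta)\dfz\log\frac{\psi_{k,i}(\theta)}{\psi_{k,i}(H)},\qquad
z_{\ell,i}(\theta)\dfz\log\frac{L_\ell(\xi_{\ell,i}|\theta)}{L_\ell(\xi_{\ell,i}|H)} .
\]
Observing $\psi_{k,i}$ is the same as observing $\lambda_i$. Each $z_{\ell,i}$ is integrable because the divergences are finite. If $\lambda^0_\ell$ denotes the initial log-belief ratio of agent $\ell$, iterating~\eqref{eq:SL} gives
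\begin{equation}
\lambda_i=\sum_{t=0}^{i-1}\sum_{\ell=1}^N[A^t]_{\ell k}\,z_{\ell,i-t}+\sum_{\ell=1}^N[A^{i-1}]_{\ell k}\,\lambda^0_\ell .
\label{eq:unroll}
\end{equation}

\begin{assumption}[Homogeneity and light tails]\label{as:models}
All agents in $\cN_s$ share a distribution $f^{(s)}$ and likelihoods $L^{(s)}(\theta)$. The resulting law $P_s$ of $z_{\ell,i}$ has a finite moment generating function near the origin.
\end{assumption}

\begin{assumption}[Independent senders]\label{as:indep}
The data of the sending agents are mutually independent.
\end{assumption}

The receiving agents may have any models, and their data may depend on each other and on the data of the senders.

Let $d_{\theta s}=D[f^{(s)}\|L^{(s)}(\theta)]$. The mean $b_s$ of $P_s$ has entries $d_{Hs}-d_{\theta s}$. Set
\[
c_s\dfz\begin{bmatrix}b_s\\1\end{bmatrix}\in\R^H,\qquad C\dfz[c_1,\ldots,c_S].
\]
By~\eqref{eq:geom}, \eqref{eq:unroll} and the strong law, $\lambda_i/i\to\sum_sx_sb_s$ almost surely. The decay rates thus reveal exactly $Cx$, and $C$ has the same kernel as the matrix $C_k$ of~\cite{source}.

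Let $\varphi_s$ be the characteristic function of $P_s$. For $z\sim P_s$, let $\kappa_{s,m}(u)$ be the $m$-th cumulant of $u\T z$, which is a homogeneous polynomial of degree $m$ in $u$. We call $s$ {\em Gaussian} if $P_s$ is a possibly degenerate Gaussian law. Let $\cG$ be the set of these indices and $G=|\cG|$. Marcinkiewicz's theorem~\cite{Marc} states that a characteristic function on $\R$ which is the exponential of a polynomial is Gaussian. Under Assumption~\ref{as:models} the characteristic function of $u\T z$ is analytic on $\R$, so
\begin{equation}
s\notin\cG\quad\Longrightarrow\quad\kappa_{s,m}\neq0\ \text{ for infinitely many }m .
\label{eq:marc}
\end{equation}

\section{Topology Learning}

Fix the models of the $S$ sending sub-networks. A {\em network} consists of everything else: the sizes, the matrix $A$, the agent $k$, the models of the receivers, the joint law of the data, and the initial beliefs. An {\em estimator} is a sequence of measurable functions of $\lambda_1,\ldots,\lambda_i$. It may depend on the senders' models but not on the network.

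We say that TL is {\em achievable} if some estimator converges almost surely to $x$ in every network. It is {\em generically achievable} if some estimator does so whenever $\omega$ lies outside a Lebesgue-null subset of the simplex, with one such subset for each choice of $N_1,\ldots,N_S$. For any fixed pattern of links in which the sending agents have self-loops, this covers almost every combination matrix (Appendix~\ref{app:matrices}).

\subsection{The Pooled Law}

The central object is the pooled log-likelihood ratio
\[
Y_i\dfz\sum_{\ell}\omega_\ell\,z_{\ell,i},
\]
whose law and characteristic function we denote by $Q$ and $\varphi$. Under Assumption~\ref{as:indep} its $m$-th cumulant is $\sum_\ell\omega_\ell^m\kappa_{s(\ell),m}$, the sum being over the sending agents. By Assumption~\ref{as:models}, the cumulants determine $Q$.

\begin{lemma}[\textbf{Necessary Condition}]\label{lem:necessary}
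For any sizes and any $\omega$ in the open simplex, there is a network with limiting weights $\omega$ in which the law of the stream $\{\lambda_i\}$ depends only on $Q$. Hence, if two weight vectors give the same $Q$ and different $x$, no estimator is consistent for both. This holds for any joint law of the senders' data.
\end{lemma}

All proofs are in the appendices. In the other direction, $Q$ can be learned in every network, although $Y_i$ is never observed. To make this precise we need a family of candidate explanations.

A {\em profile} $\pi$ of size $n$ consists of $n$ pairs $(\sigma_j,\alpha_j)$, with labels $\sigma_j\notin\cG$ and weights $\alpha_j\ge0$, and of one pair $(x'_g,q'_g)\in[0,1]^2$ for each $g\in\cG$, subject to $\sum_j\alpha_j+\sum_gx'_g=1$. Its characteristic function is
\[
\varphi_\pi(u)\dfz\prod_{j=1}^n\varphi_{\sigma_j}(\alpha_ju)\prod_{g\in\cG}\exp\Big\{\iota\,x'_g\,b_g\T u-\tfrac12q'_g\,\kappa_{g,2}(u)\Big\},\qquad\iota=\sqrt{-1}.
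\]
Its influence vector $x(\pi)$ has entries $\sum_{j:\sigma_j=s}\alpha_j$ for $s\notin\cG$ and $x'_g$ for $g\in\cG$. The profiles of size $n$ form a compact set $\Pi_n$.

A profile is {\em exact} if $\varphi_\pi=\varphi$. The network supplies one: list the non-Gaussian sending agents with their weights, and take $x'_g=x_g$ and $q'_g=q_g\dfz\sum_{\ell\in\cN_g}\omega_\ell^2$. An exact profile of the smallest possible size $n^\star$ is called {\em minimal}.

The estimator is as follows. At a large time $i$, let $w=\lceil\log^2i\rceil$ and $B=\lfloor i/(3w)\rfloor-1$. For $h\in\{w,w+1\}$, define
\[
\widehat\Phi_h(u)\dfz\frac1B\sum_{j=1}^B\exp\big\{\iota\,u\T(\lambda_{3jw+h}-\lambda_{3jw})\big\}.
\]
Let $\|F\|_i$ be the average of $|F(u)|$ over the ball $|u|\le w^{-2}$, and set
\[
J_i(\pi)\dfz\big\|\widehat\Phi_{w+1}-\varphi_\pi\widehat\Phi_w\big\|_i .
\]
Take the smallest $n\le i$ for which some $\pi\in\Pi_n$ has $J_i(\pi)\le i^{-1/3}$, and let $\widehat\pi_i$ be a measurable minimizer of $J_i$ over that $\Pi_n$. If there is no such $n$, return a fixed profile. The idea is that lengthening a long window by one step adds one independent copy of $Y_i$ and leaves the unknown boundary effects unchanged in law.

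\begin{lemma}[\textbf{Learning the Pooled Law}]\label{lem:fit}
Under Assumptions~\ref{as:models} and~\ref{as:indep}, in every network, almost surely $\widehat\pi_i$ has size $n^\star$ for all large $i$ and all its limit points are minimal profiles.
\end{lemma}

\subsection{Exact Conditions}

Let $\cE$ be the ring of finite exponential sums $e(m)=\sum_ja_j\gamma_j^m$, with real coefficients $a_j$ and distinct {\em bases} $\gamma_j>0$. A nonzero sum is nonzero for all large $m$, since its largest base dominates. A vector $r\in\cE^S$ is a {\em relation} if
\begin{equation}
\sum_{s=1}^Sr_s(m)\,\kappa_{s,m}=0\qquad\text{for all large integers }m .
\label{eq:relation}
\end{equation}
Define
\[
\cU\dfz\{r(1):\ r\text{ is a relation with integer coefficients}\}\subseteq\R^S .
\]
This is a linear subspace, because such relations can be added, negated and multiplied by $\gamma^m$. It does not depend on the means $b_s$, and it contains the coordinate vector of every Gaussian index.

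\begin{theorem}[\textbf{Topology Learning over Every Graph}]\label{th:every}
Under Assumptions~\ref{as:models} and~\ref{as:indep}, TL is achievable if, and only if,
\begin{equation}
\cU\cap\ker C=\{0\}.
\label{eq:every}
\end{equation}
In that case $x(\widehat\pi_i)\to x$ almost surely in every network.
\end{theorem}

The criterion of~\cite{source} is $\ker C=\{0\}$. Theorem~\ref{th:every} says that the decay rates are needed only along $\cU$, and that the fluctuations of the beliefs resolve all other directions.

A relation may be harmful only for very special weights. To see which obstructions persist, we remove from each sender what the Gaussian senders can imitate. Let $\bar\kappa_{s,1}$ be the class of $c_s$ modulo ${\rm span}\{c_g\}_{g\in\cG}$. Let $\bar\kappa_{s,2}$ be the class of $\kappa_{s,2}$ modulo ${\rm span}\{\kappa_{g,2}\}_{g\in\cG}$. For $m\ge3$, let $\bar\kappa_{s,m}=\kappa_{s,m}$. Two distinct non-Gaussian indices $s,s'$ are {\em twins} if, for some $\gamma>0$,
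\begin{equation}
\bar\kappa_{s,m}=\gamma^m\,\bar\kappa_{s',m}\qquad\text{for all }m\ge1 .
\label{eq:twins}
\end{equation}

\begin{theorem}[\textbf{Topology Learning for Almost All Weights}]\label{th:generic}
Under Assumptions~\ref{as:models} and~\ref{as:indep}, TL is generically achievable if, and only if,
\begin{enumerate}
\item[i)] the vectors $\{c_g\}_{g\in\cG}$ are linearly independent, and
\item[ii)] there are no twins.
\end{enumerate}
In that case the following holds almost surely, for every $\omega$ outside a countable union of algebraic hypersurfaces and every $\varepsilon>0$:
\[
|x(\widehat\pi_i)-x|=O(i^{-1/2+\varepsilon}).
\]
Moreover, for each $s\notin\cG$, the profile $\widehat\pi_i$ eventually has exactly $N_s$ weights with label $s$. Up to order, they converge to $\{\omega_\ell\}_{\ell\in\cN_s}$ at the same rate.
\end{theorem}

When $G=0$, the last entry of $c_s$ forces $\gamma=1$ in~\eqref{eq:twins}, so twins have the same law. Without Gaussian senders, TL is therefore generically achievable {\em exactly when the laws $P_1,\ldots,P_S$ are distinct}. At the other extreme, $G=S$, both theorems reduce to ${\rm rank}(C)=S$.

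\subsection{Diversity Models}

We consider two forms of diversity. The first is that of~\cite{source}: the models are random, and the array $\{d_{\theta s}\}$ is jointly absolutely continuous. Nothing is assumed about how the laws $P_s$ depend on this array.

The second perturbs the likelihoods directly. Start from any nominal models $f^{(s)},L_0^{(s)}(\theta)$ that satisfy Assumption~\ref{as:models}. For each $s$, choose a real statistic $T_s(\xi)$ that, under $f^{(s)}$, is not constant and has a finite moment generating function near the origin. The {\em randomly tilted} likelihoods are
\begin{equation}
L^{(s)}(\xi|\theta)=L_0^{(s)}(\xi|\theta)\,e^{\eta_{\theta s}T_s(\xi)}\big/Z_{\theta s}(\eta_{\theta s}).
\label{eq:tilt}
\end{equation}
The array $\{\eta_{\theta s}\}$ is jointly absolutely continuous, and each entry lies in an open interval on which the normalizer $Z_{\theta s}$ is finite. The tilts may be arbitrarily small. Let $G_0$ be the number of indices $s$ for which $T_s(\xi)$ is Gaussian under $f^{(s)}$.

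\begin{theorem}[\textbf{Topology Learning under Diversity}]\label{th:diversity}
Under Assumptions~\ref{as:models} and~\ref{as:indep}, the following hold for every $S$.
\begin{enumerate}
\item[a)] If $H<G$, TL is not generically achievable.
\item[b)] Let $\{d_{\theta s}\}$ be jointly absolutely continuous. With probability one, TL is generically achievable if $H\ge G+2$.
\item[c)] Under the model~\eqref{eq:tilt}, with probability one, TL is achievable if $H\ge\max\{3,G_0\}$.
\end{enumerate}
\end{theorem}

If $L_0^{(s)}$ does not depend on $\theta$, then~\eqref{eq:tilt} draws the likelihoods of each sender from a one-parameter exponential family, and $G=G_0$ almost surely. For these models and $H\ge3$, the threshold is exact: TL is achievable with probability one if $H\ge G$, and is impossible otherwise.

\subsection{Dependent Senders}

We now return to the setting of~\cite{source}, where the dependence across agents is unknown and unrestricted. Call a law {\em spread out} if one of its convolution powers is not singular with respect to Lebesgue measure on the affine hull of its support.

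\begin{theorem}[\textbf{Topology Learning under Arbitrary Dependence}]\label{th:dependent}
Keep Assumption~\ref{as:models} and drop Assumption~\ref{as:indep}. Suppose that each $P_s$ is either symmetric about its mean, or boundedly supported and spread out. Then TL is achievable if, and only if, ${\rm rank}(C)=S$.
\end{theorem}

The second case includes every bounded, continuously differentiable log-likelihood ratio $z(\xi)$ of data with a positive density on a connected open set. Indeed, the derivatives of $z$ span the directions of the affine hull of its range. For large $n$, the map $\sum_{j=1}^nz(\xi_j)$ is then a submersion somewhere. Logistic, Cauchy and Student location models are examples.

\section{Illustrative Examples}

{\em Gaussian data.} The structured model and the numerical example of~\cite{source} use Gaussian data and unit-variance Gaussian likelihoods. The log-likelihood ratios are affine in the data, so $G=S$ and the rank condition binds every estimator. Now tilt the same likelihoods by $T_s(\xi)=\xi^2$, which perturbs their variances. Then $G_0=0$, and three hypotheses suffice for any $S$ over every graph.

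{\em Exponential data.} Suppose that $P_s$ is a translate of the law of $\nu_sEv$, where $E$ is a standard exponential variable, $\nu_s>0$, and $v\ne0$ is a fixed vector. Then $\kappa_{s,m}(u)=(m-1)!\,\nu_s^m(v\T u)^m$ for $m\ge2$. So $r$ is a relation exactly when $\sum_sr_s(m)\nu_s^m$ vanishes identically. The relations with $r_s=\nu_s^{-m}$, $r_{s'}=-\nu_{s'}^{-m}$ and all other entries zero then show that
\[
\cU=\Big\{\delta:\ \sum_s\nu_s\delta_s=0\Big\}.
\]
One instance is the structured model in which all senders use exponential likelihoods with distinct means $\nu_1,\ldots,\nu_H$, and $f^{(s)}=L(s)$. Here $C$ has rank two and $\ker C\subseteq\cU$. For $S\ge3$ the decay rates never determine $x$, and TL is not achievable. It is nevertheless generically achievable, with no diversity at all.

Another instance is~\eqref{eq:tilt} with $H=2$, standard exponential data and nominal likelihoods, $T_s(\xi)=\xi$, and $\nu_s=\eta_{1s}-\eta_{2s}>0$. Since $C$ has two rows and $\dim\cU=S-1$, condition~\eqref{eq:every} fails for $S\ge4$. So the number $3$ in Theorem~\ref{th:diversity}c cannot be lowered. The divergences of this model are jointly absolutely continuous (Appendix~\ref{app:diversity}), so the word ``generically'' in Theorem~\ref{th:diversity}b cannot be removed either.

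{\em Dependent uniform data.} Independence matters for the generic results as well. Let the data be uniform on $[-1,1]$, with nonconstant log-likelihood ratios that are affine in the data, so that $G=0$. Give each sending sub-network three agents whose weights satisfy the strict triangle inequalities, which is an open condition. There are then unit vectors $n_\ell\in\R^3$ with $\sum_{\ell\in\cN_s}\omega_\ell n_\ell=0$. If $W_i$ is uniform on the unit sphere, each $\xi_{\ell,i}=n_\ell\T W_i$ is uniform on $[-1,1]$, but $Y_i=\sum_sx_sb_s$ is constant. In the network of Lemma~\ref{lem:necessary}, the stream reveals only $Cx$.

\section{Conclusion}

This work determined when the influence of the sending sub-networks can be learned from the beliefs of one receiving agent, for independent senders with light-tailed log-likelihood ratios. Gaussian senders need one hypothesis each. For almost all weights, the only other obstruction is a pair of twins. Under arbitrary dependence, the condition $H\ge S$ returns for the continuous models of Theorem~\ref{th:dependent}. The results are asymptotic: the constants in the rate depend on the network, and we make no claim that the estimator is computationally efficient.

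\appendix

\section{Proofs of Lemmas~\ref{lem:necessary} and~\ref{lem:fit}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:necessary}]
Let $k$ be the only receiving agent. Set $a_{kk}=1/2$, $a_{\ell k}=\omega_\ell/2$ for sending $\ell$, and $a_{\ell j}=\omega_\ell/x_s$ for $\ell,j\in\cN_s$. Extend $\omega$ by $\omega_k=0$, and let $e_k$ be the $k$-th coordinate vector. Then $A\omega=\omega$ and $Ae_k=(e_k+\omega)/2$, so $A^te_k=2^{-t}e_k+(1-2^{-t})\omega$. Use uniform initial beliefs, and give agent $k$ a fixed model with data independent of the senders. By~\eqref{eq:unroll},
\[
\lambda_i=\sum_{t=0}^{i-1}\big[2^{-t}z_{k,i-t}+(1-2^{-t})Y_{i-t}\big],
\]
and the $Y_i$ are i.i.d.\ with law $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Below, $c$ and $K$ are positive constants that do not depend on $i$ and may change from line to line.

{\em Step 1: truncation.} For $\tau\ge w$, let
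\[
R_\tau=\sum_{t=0}^{w-1}\sum_\ell\big([A^t]_{\ell k}-\omega_\ell\big)z_{\ell,\tau-t},\qquad
\widetilde\lambda_\tau=\sum_{j=1}^\tau Y_j+R_\tau+\sum_\ell\omega_\ell\lambda^0_\ell .
\]
By~\eqref{eq:geom} and~\eqref{eq:unroll}, $\E|R_\tau|\le K$ and $\E|\lambda_\tau-\widetilde\lambda_\tau|\le K\rho^w$. We have
\begin{align*}
\widetilde\lambda_{\tau+w}-\widetilde\lambda_\tau&=-R_\tau+\Big(\sum_{j=\tau+1}^{\tau+w}Y_j+R_{\tau+w}\Big),\\
\widetilde\lambda_{\tau+w+1}-\widetilde\lambda_\tau&=-R_\tau+Y_{\tau+1}+\Big(\sum_{j=\tau+2}^{\tau+w+1}Y_j+R_{\tau+w+1}\Big).
\end{align*}
The terms on each right-hand side involve disjoint sets of times, so they are independent. The two parenthesized terms have the same law. The characteristic functions $\Phi_w$ and $\Phi_{w+1}$ of the two increments, which do not depend on $\tau$, therefore satisfy
\begin{equation}
\Phi_{w+1}=\varphi\,\Phi_w .
\label{eq:ratio}
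\end{equation}
Also $|\Phi_w(u)-1|\le Kw|u|$. Hence $1/2\le|\Phi_w(u)|\le1$ on $|u|\le w^{-2}$ for large $i$.

{\em Step 2: sampling error.} Let $\epsilon_i=\|\widehat\Phi_w-\Phi_w\|_i+\|\widehat\Phi_{w+1}-\Phi_{w+1}\|_i$. Define $\widetilde\Phi_h$ like $\widehat\Phi_h$, with $\widetilde\lambda$ in place of $\lambda$. Then $\E\|\widehat\Phi_h-\widetilde\Phi_h\|_i\le K\rho^w$, which decays faster than any power of $i$.

The $j$-th term of $\widetilde\Phi_h$ uses only the times from $3jw-w+1$ to $3jw+w+1$. These ranges are disjoint, so $\widetilde\Phi_h(u)$ is an average of $B$ independent variables of modulus one and mean $\Phi_h(u)$. By Hoeffding's inequality, its error has $L^p$ norm at most $K_pB^{-1/2}$ for every $p\geq1$, uniformly in $u$. By Minkowski's inequality the same bound holds for $\|\widetilde\Phi_h-\Phi_h\|_i$. Markov's inequality with large $p$ and the Borel-Cantelli lemma now give, almost surely,
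\begin{equation}
\epsilon_i=O(i^{-1/2+\varepsilon})\qquad\text{for every }\varepsilon>0 .
\label{eq:eps}
\end{equation}
Since $|\varphi_\pi|\le1$, identity~\eqref{eq:ratio} implies, for large $i$ and all profiles $\pi$,
\begin{equation}
\tfrac12\|\varphi-\varphi_\pi\|_i-\epsilon_i\le J_i(\pi)\le\|\varphi-\varphi_\pi\|_i+\epsilon_i .
\label{eq:sandwich}
\end{equation}

{\em Step 3: moments.} Fix an integer $M$. Let $\Delta_M(\pi)$ be the largest absolute difference between corresponding mixed moments, of order at most $M$, of the laws defined by $\varphi$ and $\varphi_\pi$. Let $\Lambda_M(\pi)$ be the largest modulus, on the unit ball, of the derivatives of order $M+1$ of $\varphi-\varphi_\pi$. Both are continuous on each $\Pi_n$.

Expand $v\mapsto(\varphi-\varphi_\pi)(v/w^2)$ to order $M$. The Taylor polynomial has a coefficient of modulus at least $cw^{-2M}\Delta_M(\pi)$, and all norms on polynomials of degree at most $M$ are equivalent. Therefore
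\begin{equation}
\|\varphi-\varphi_\pi\|_i\ge w^{-2M}\big(c\,\Delta_M(\pi)-Kw^{-2}\Lambda_M(\pi)\big),
\label{eq:taylor}
\end{equation}
with constants depending only on $M$ and $H$.

{\em Step 4: conclusion.} A minimal profile has $J_i\le\epsilon_i\le i^{-1/3}$ for large $i$. So eventually $\widehat\pi_i$ lies in the compact disjoint union of $\Pi_0,\ldots,\Pi_{n^\star}$, and $J_i(\widehat\pi_i)\le i^{-1/3}$. Since $w^{2M}i^{-1/3}\to0$, inequalities~\eqref{eq:sandwich} and~\eqref{eq:taylor} give $\Delta_M(\widehat\pi_i)\to0$ for every $M$. The law $Q$ is determined by its moments, so every limit point is exact. No exact profile has size below $n^\star$, and both claims follow.
\end{proof}

\section{Proof of Theorem~\ref{th:every}}

{\em Sufficiency.} Let $\pi$ be an exact profile. Omitting zero bases, set
\[
r_s(m)=\sum_{\ell\in\cN_s}\omega_\ell^m-\sum_{j:\sigma_j=s}\alpha_j^m\quad(s\notin\cG),\qquad
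r_g(m)=x_g^m-(x'_g)^m\quad(g\in\cG).
\]
The cumulants of order $m\ge3$ agree, so $r$ is a relation and $x-x(\pi)=r(1)\in\cU$. The means and the total weights agree, so $x-x(\pi)\in\ker C$. By~\eqref{eq:every}, $x(\pi)=x$. Lemma~\ref{lem:fit} then gives $x(\widehat\pi_i)\to x$.

{\em Necessity.} Let $r$ be a relation with integer coefficients such that $\delta=r(1)$ is a nonzero vector of $\ker C$. Choose $M\ge2$ such that the equation in~\eqref{eq:relation} holds for all $m>M$. Multiply $r$ by
\[
\prod_{j\in\{0,2,3,\ldots,M\}}\big(2^j\,2^{-m}-1\big).
\]
This exponential sum has integer coefficients, vanishes at $m=0,2,\ldots,M$, and does not vanish at $m=1$. The new $r$ satisfies $r(0)=0$, and $r(1)$ is a nonzero multiple of $\delta$. It satisfies the equation in~\eqref{eq:relation} for all $m\ge1$, the case $m=1$ coming from $\sum_s\delta_sb_s=0$.

Repeating bases according to their coefficients, write $r_s(m)=\sum_j\alpha_{sj}^m-\sum_j\beta_{sj}^m$. The two lists have equal length because $r_s(0)=0$. Append the base $1$ to both, so that neither is empty. Since $\sum_s\delta_s=0$, we have $\sum_{s,j}\alpha_{sj}=\sum_{s,j}\beta_{sj}$. Dividing all bases by this number gives two weight vectors in the same open simplex. Their pooled laws have the same cumulants and thus coincide, while their influence vectors differ by a nonzero multiple of $\delta$. Lemma~\ref{lem:necessary} completes the proof.\qed

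\section{Proof of Theorem~\ref{th:generic}}

The key fact is that a relation can link two weights only if their ratio lies in a fixed countable set.

\begin{lemma}[\textbf{Splitting of Relations}]\label{lem:split}
There is a finitely generated multiplicative group $\Gamma\subset(0,\infty)$, depending only on $P_1,\ldots,P_S$, with the following property. If $r$ is a relation, then so is the vector obtained by keeping only the terms of $r$ whose bases lie in a given coset of $\Gamma$.
\end{lemma}

\begin{proof}
The relations form an $\cE$-submodule of $\cE^S$. A nonzero $e\in\cE$ is nonzero for all large $m$. Hence $\cE$ is an integral domain, and $r$ is a relation whenever $er$ is one for some $e\neq0$.

Choose a maximal family $r^1,\ldots,r^p$ of relations that is linearly independent over $\cE$, where $0\le p\le S$. Let $\Gamma$ be generated by the bases occurring in this family. By maximality and the previous paragraph, $r\in\cE^S$ is a relation if and only if $r^1,\ldots,r^p,r$ are linearly dependent. Passing to the field of fractions, this means that all minors of order $p+1$ of the matrix $[r^1,\ldots,r^p,r]$ vanish. (The condition is empty if $p=S$.)

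Expanding a minor along the last column gives an equation $\sum_se_sr_s=0$ in $\cE$. The $e_s$ do not depend on $r$, and all their bases lie in $\Gamma$. Multiplication by $e_s$ therefore keeps each base in its coset. So the equation holds for $r$ if and only if it holds for the part of $r$ in each coset.
\end{proof}

{\em Sufficiency.} Assume i) and ii), and fix the sizes. Let $\cL$ be the set of sending agents in non-Gaussian sub-networks. We first exclude the countably many hyperplanes $\omega_\ell=\gamma\omega_{\ell'}$, with $\gamma\in\Gamma$ and $\ell\ne\ell'$ in $\cL$. The weights $\{\omega_\ell\}_{\ell\in\cL}$ then lie in distinct cosets of $\Gamma$.

Let $\pi$ be a minimal profile. It has $n^\star\le|\cL|$ weights $\alpha_j$, all positive by minimality. For $m\ge3$,
\[
\sum_{\ell\in\cL}\omega_\ell^m\kappa_{s(\ell),m}=\sum_j\alpha_j^m\kappa_{\sigma_j,m}.
\]
By Lemma~\ref{lem:split}, for each $\ell\in\cL$ and all large $m$,
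\[
\omega_\ell^m\kappa_{s(\ell),m}=\sum_{j:\ \alpha_j\in\omega_\ell\Gamma}\alpha_j^m\kappa_{\sigma_j,m}.
\]
By~\eqref{eq:marc}, the sum on the right is not empty. There are $|\cL|$ such cosets and at most $|\cL|$ weights, so each coset contains exactly one weight and none is left over. We can therefore index the pairs of $\pi$ by $\cL$ and write them as $(\sigma_\ell,\gamma_\ell\omega_\ell)$, with $\gamma_\ell\in\Gamma$.

Equate all cumulants and the total weights, and pass to the quotients that define $\bar\kappa$. The Gaussian terms disappear, leaving
\begin{equation}
\sum_{\ell\in\cL}\omega_\ell^m\big(\bar\kappa_{s(\ell),m}-\gamma_\ell^m\bar\kappa_{\sigma_\ell,m}\big)=0\qquad\text{for all }m\ge1 .
\label{eq:poly}
\end{equation}
There are countably many assignments $\{(\sigma_\ell,\gamma_\ell)\}_{\ell\in\cL}$. Consider one with $(\sigma_\ell,\gamma_\ell)\ne(s(\ell),1)$ for some $\ell$. The coefficient of $\omega_\ell^m$ in~\eqref{eq:poly} is then nonzero for some $m$. This follows from ii) if $\sigma_\ell\ne s(\ell)$, and from~\eqref{eq:marc} otherwise. Applying a suitable linear functional, we find that $\omega$ is a zero of a nonzero homogeneous polynomial determined by the assignment. Such a polynomial does not vanish identically on the simplex. We exclude these countably many hypersurfaces too.

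For every remaining $\omega$, each minimal profile has the true non-Gaussian labels and weights. Equality of the means and total weights gives $\sum_g(x_g-x'_g)c_g=0$, and so $x'_g=x_g$ by i). Lemma~\ref{lem:fit} yields all the convergence claims except the rate.

{\em Rate.} Eventually, after reordering, $\widehat\pi_i$ has the true labels. For such profiles, $\varphi_\pi(u)$ is a smooth function of $u$ and of
\[
\vartheta=\big(\{\alpha_\ell\},\{x'_g\},V\big),\qquad V=\sum_gq'_g\kappa_{g,2},
\]
where $\vartheta$ lies in the affine space on which the weights add up to one. Equality of the second cumulants shows that all minimal profiles have the same $V$. Thus the parameter $\widehat\vartheta_i$ of $\widehat\pi_i$ converges to the true value $\vartheta^\circ$.

Suppose that a tangent vector $(\dot\alpha,\dot x,\dot V)$ at $\vartheta^\circ$ leaves all cumulants unchanged to first order. For $m\ge3$ this means
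\[
\sum_{\ell\in\cL}(\dot\alpha_\ell/\omega_\ell)\,\omega_\ell^m\,\kappa_{s(\ell),m}=0 .
\]
This is a relation whose bases lie in distinct cosets. Lemma~\ref{lem:split} and~\eqref{eq:marc} give $\dot\alpha=0$. The second cumulant then gives $\dot V=0$. The mean and the weight constraint give $\sum_g\dot x_gc_g=0$, so $\dot x=0$.

The tangent space has finite dimension. Hence, for some $M$, the map from $\vartheta$ to the cumulants of order at most $M$ has an injective differential at $\vartheta^\circ$. Moments and cumulants are polynomials in each other, so near $\vartheta^\circ$ we have $\Delta_M\ge c|\vartheta-\vartheta^\circ|$. By smoothness, $\Lambda_M\le K|\vartheta-\vartheta^\circ|$. For large $i$, \eqref{eq:taylor} therefore gives
\[
|\widehat\vartheta_i-\vartheta^\circ|\le Kw^{2M}\|\varphi-\varphi_{\widehat\pi_i}\|_i .
\]
Since $\widehat\pi_i$ minimizes $J_i$ over $\Pi_{n^\star}$, we have $J_i(\widehat\pi_i)\le\epsilon_i$. By~\eqref{eq:sandwich}, the last norm is at most $4\epsilon_i$. The rate follows from~\eqref{eq:eps}.

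{\em Necessity.} Take $N_g=2$ for $g\in\cG$ and $N_s=1$ otherwise. Restrict attention to weight vectors in which the first agent of each Gaussian sub-network has the larger weight. The map $\omega\mapsto(x,\{q_g\})$ is then a diffeomorphism onto
\[
\mathcal O=\big\{(x,q):\ x>0,\ \textstyle\sum_sx_s=1,\ x_g^2/2<q_g<x_g^2\text{ for }g\in\cG\big\},
\]
an open subset of an affine space. We construct a diffeomorphism $\Psi$ of that affine space such that $\mathcal O\cap\Psi^{-1}(\mathcal O)$ is nonempty, $\Psi$ preserves $Q$ on this set, and $\Psi$ changes $x$ almost everywhere. Given any null set, we can then choose a point such that neither it nor its image is in the null set, and at which $x$ changes. By Lemma~\ref{lem:necessary}, TL is not generically achievable.

If i) fails, let $\Psi$ add to $x$ a small nonzero vector of $\ker C$ supported on $\cG$.

If ii) fails, let $s,s'$ satisfy~\eqref{eq:twins}, and write
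\[
c_s-\gamma c_{s'}=\sum_g\zeta_gc_g,\qquad\kappa_{s,2}-\gamma^2\kappa_{s',2}=\sum_g\beta_g\kappa_{g,2}.
\]
Put $y=x_{s'}/\gamma$. Let $\Psi$ exchange $x_s$ with $y$, add $(x_s-y)\zeta_g$ to $x_g$, and add $(x_s^2-y^2)\beta_g$ to $q_g$. The exchange subtracts $(x_s^m-y^m)(\kappa_{s,m}-\gamma^m\kappa_{s',m})$ from the $m$-th cumulant, and $(x_s-y)(c_s-\gamma c_{s'})$ from $Cx$. The change is zero for $m\ge3$. The Gaussian corrections restore the second cumulant and $Cx$, hence also the mean and the total weight. Finally, $\Psi$ is a smooth involution. It fixes the hyperplane $x_s=y$, which meets $\mathcal O$, and it changes $x_s$ everywhere else.\qed

\section{Proof of Theorem~\ref{th:diversity}}\label{app:diversity}

{\em Part a).} If $H<G$, the vectors $c_g\in\R^H$ are linearly dependent, and Theorem~\ref{th:generic} applies.

{\em Part b).} The array $[b_1,\ldots,b_S]$ is the image of $\{d_{\theta s}\}$ under a surjective linear map, so it is absolutely continuous. For at most $H$ points of $\R^{H-1}$, affine dependence is a proper algebraic condition. As in~\cite{source}, it follows that with probability one
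\begin{equation}
\text{every set of at most $H$ columns of $C$ is linearly independent.}
\label{eq:general}
\end{equation}
If $H\ge G+2$, this gives condition i) of Theorem~\ref{th:generic}. It also rules out~\eqref{eq:twins} for $m=1$, which would be a dependence among $G+2$ columns.

{\em Part c).} Fix $s$ such that $T_s$ is not Gaussian. By Marcinkiewicz's theorem, its $m$-th cumulant $t_m$ is nonzero for infinitely many $m\ge S$. Fix such an $m$. Up to a constant, the log-likelihood ratio of sender $s$ is $z^0+vT_s$, where $z^0$ is the nominal ratio and $v(\theta)=\eta_{\theta s}-\eta_{Hs}$. By multilinearity of cumulants, $\kappa_{s,m}(u)$ is a polynomial in $v$ whose part of degree $m$ is $t_m(v\T u)^m$.

The polynomials $u\mapsto(v\T u)^m$ span all forms of degree $m$ in $H-1\ge2$ variables, a space of dimension at least $m+1>S-1$. Fix the tilts of the other senders. There is then a linear functional that vanishes on $\{\kappa_{s',m}\}_{s'\ne s}$ but not on all the forms $(v\T u)^m$. Its value at $\kappa_{s,m}$ is a nonzero polynomial in $v$. By Fubini's theorem, for Lebesgue-almost every array of tilts,
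\[
\kappa_{s,m}\notin{\rm span}\{\kappa_{s',m}\}_{s'\ne s}.
\]
With probability one this holds for all such pairs $(s,m)$ at once. Every relation then has $r_s(m)=0$ for infinitely many $m$, and so $r_s=0$. Consequently all vectors of $\cU$ are supported on the $G_0$ indices whose statistic is Gaussian.

Next,
\[
d_{\theta s}=D[f^{(s)}\|L_0^{(s)}(\theta)]-\eta_{\theta s}\,\E T_s+\log Z_{\theta s}(\eta_{\theta s}).
\]
Finiteness of the nominal divergence implies that $f^{(s)}$ is absolutely continuous with respect to $L_0^{(s)}(\theta)$. So $T_s$ is not constant under the latter, and $d_{\theta s}$ is a smooth, strictly convex function of $\eta_{\theta s}$. Its derivative vanishes at one point at most. The array $\{d_{\theta s}\}$ is therefore jointly absolutely continuous, and~\eqref{eq:general} holds almost surely. Since $G_0\le H$, we get $\cU\cap\ker C=\{0\}$, and Theorem~\ref{th:every} applies.\qed

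\section{Proof of Theorem~\ref{th:dependent}}

If ${\rm rank}(C)=S$, the limit of $\lambda_i/i$ determines $x$, as in~\cite{source}. For the converse, we enlarge the probability space by independent randomness whenever needed. We first show that, for each $s$, there are finitely many vectors $z_{sj}\sim P_s$ and real numbers $\beta_{sj}$ with
\begin{equation}
\sum_j\beta_{sj}=1,\qquad\sum_j\beta_{sj}z_{sj}=b_s\quad\text{almost surely.}
\label{eq:mix}
\end{equation}
If $P_s$ is symmetric, average $z$ and $2b_s-z$.

Otherwise, translate so that $b_s=0$, and identify the span of the support with $\R^d$. Let $\cW$ be the space of finite sums $\sum_j\beta_jz_j$ with $z_j\sim P_s$ and $\sum_j\beta_j=0$. It is enough to show that a vector $z\sim P_s$ belongs to $\cW$.

Some convolution power of $P_s$ dominates a nonzero measure with a bounded, compactly supported density. The convolution of that density with itself is continuous and nonzero. So, for some integers $n,J\geq2$, the law $P_s^{*n}$ is a mixture of the uniform law on a cube, with weight $1/J$, and of another law $P'$.

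Let $U,U'$ each be uniform on this cube, with any joint law. Take $I$ uniform on $\{1,\ldots,J\}$ and $X'\sim P'$, independent of each other and of $(U,U')$. The vector equal to $U$ when $I=j$ and to $X'$ otherwise has law $P_s^{*n}$, and can thus be written as a sum of $n$ vectors with law $P_s$. The same holds with $U'$. Subtracting and summing over $j$ gives $U-U'\in\cW$. In particular,
\begin{equation}
(U-U')\,e\in\cW
\label{eq:unif}
\end{equation}
for every coordinate vector $e$ and any two {\em scalar} variables $U,U'$ that are uniform on $[0,1]$.

Now let $X$ be the coordinate of $z$ along $e$, scaled so that $|X|<1$. Let $U$ be uniform on $[0,1]$ and independent of $X$. Write $U+X=F+U'$, where $F\in\{-1,0,1\}$ is the integer part. Then $U'$ is uniform on $[0,1]$, and $\E F=0$. Hence $F=1$ and $F=-1$ have the same probability $p$.

If $p>0$, let $V$ be conditionally uniform on $[0,p]$, $[p,2p]$ or $[2p,1]$ according as $F=-1$, $1$ or $0$. Both $V$ and $V-pF$ are uniform on $[0,1]$, so $Fe\in\cW$ by~\eqref{eq:unif}. This is trivial if $p=0$. Thus $Xe=(U'-U)e+Fe\in\cW$. Summing over the coordinates gives $z\in\cW$ and proves~\eqref{eq:mix}.

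Finally, let $\delta\ne0$ lie in $\ker C$. By~\eqref{eq:mix}, $\sum_{s,j}\delta_s\beta_{sj}z_{sj}=0$ almost surely, and the coefficients in this sum add up to zero. Discard the zero terms and move the negative ones to the other side. Add one common vector with law $P_s$ to both sides, for each $s$, and normalize. We obtain two weight vectors, each with a joint law for its senders, that have the same pooled law. Their influence vectors differ by a nonzero multiple of $\delta$. Drawing each datum from its conditional law given its log-likelihood ratio realizes these joint laws with the prescribed marginals $f^{(s)}$. Lemma~\ref{lem:necessary} completes the proof.\qed

\section{From Almost All Weights to Almost All Matrices}\label{app:matrices}

Fix a pattern of links in which all sending agents have self-loops. The combination matrices with this pattern form a relatively open convex set, on which $\omega$ is a rational function of $A$. This function is onto the open simplex, as two pattern-preserving operations show.

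First, replace $A_{\cN_s}$ by $I+(A_{\cN_s}-I)\,{\rm diag}(\tau)$, with $0<\tau_\ell\le1$. This leaves $x$ unchanged and makes the Perron vector proportional to $\{p^{(s)}_\ell/\tau_\ell\}$, which can be any positive probability vector.

Second, given $\beta_s>0$, let $\chi_j=\sum_s\beta_s\sum_{\ell\in\cN_s}\lim_t[A^t]_{\ell j}$. Then $\chi_j>0$ and $\sum_\ell\chi_\ell a_{\ell j}=\chi_j$. The Doob transform $a_{\ell j}\mapsto a_{\ell j}\chi_\ell/\chi_j$ leaves the sending blocks unchanged and makes the influence vector proportional to $\{\beta_sx_s\}$.

By Sard's theorem, the differential of $A\mapsto\omega$ is onto at some point. By analyticity it is onto almost everywhere. Preimages of null sets are therefore null.

\end{document}
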